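# THE EXACT BOUNDARY FOR ADAPTIVE ESTIMATION OF THE NUMBER OF SMOOTH COMMON REGRESSORS

Claude

*Autonomous unpublished manuscript*

Suppose that $N$ regression curves are observed at $n$ common design points, with independent errors of variance one and bounded eighth moments. The curves span a space of unknown dimension $L_0$. Kneip (1994) analyzed the eigenvalues of the smoothed data for projections of rank $h$ with $h^2/N\to0$ and for well-separated components. We prove a finite sample theorem that counts large eigenvalues for general weight matrices. It needs no eigenvalue gaps and no relation between $h$ and $N$.

The theorem yields the exact strength at which $L_0$ becomes estimable. Let $L_0$ be fixed, and let the curves lie on average in a Sobolev ellipsoid of size $Q$ and unknown smoothness $\alpha\in[\alpha_1,\alpha_2]$, $\alpha_1>1/4$. Let $n\to\infty$ and $N\le n^\nu$ with $\nu<4\alpha_1-1$. The critical mean square of the weakest component is $C(\alpha,Q)\{\vartheta_n^2/(n^2N)\}^{2\alpha/(4\alpha+1)}$, where the constant is explicit and $\vartheta_n\ge1$ solves $N\{(\vartheta^2-\vartheta^{-2})/4-\log\vartheta\}=\log\log n$. At any fixed factor above this value, an explicit estimator that uses neither $\alpha$ nor $Q$ is consistent. At any fixed factor below it, and for normal errors, every estimator that avoids overestimation fails in the worst case.

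*Key words and phrases.* Curve data, principal components, model dimension, adaptive detection, random matrices.

## 1. Introduction.

Consider data

$$Y_{ij}=m_j(X_i)+\epsilon_{ij},\qquad m_j(X_i)=\sum_{r=1}^{L_0}\theta_{jr}g_r(X_i),\qquad i\le n,\ j\le N,\tag{1.1}$$

where neither the basis functions $g_r$ nor their minimal number $L_0$ are known. Kneip (1994) smooths each curve by a projection of rank $h$ and studies the eigenvalues of the second moment matrix of the smoothed curves. His main result, Theorem 3, describes these eigenvalues and the eigenvectors. It assumes that $h^2/N\to0$, that the signal eigenvalues have relative gaps, and that the mean square $N^{-1}\sum_j\theta_{jL_0}^2$ of the weakest normalized component is at least of order $1/n$. His Proposition 3 justifies an estimator of $L_0$ if $h^2(h-L_0)/N\to0$.

This leaves two questions. How weak may a smooth component be and still be counted? And what is lost if its smoothness is unknown? We answer both with the exact constant, for every growth of $N$ from bounded to a power of $n$.

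The best earlier answers concern two separate special cases.

1. *Many curves, no smoothness.* An eigenvalue leaves the noise spectrum at the threshold of Baik, Ben Arous and Péché (2005). For signal-plus-noise matrices see Benaych-Georges and Nadakuditi (2012), and for extreme aspect ratios Feldman (2023). Below the threshold consistent detection in normal noise is impossible [Onatski, Moreira and Hallin (2013); Perry, Wein, Bandeira and Moitra (2018)]. In (1.1) this threshold is a mean square of $(nN)^{-1/2}$. Hong, Fessler and Balzano (2018) locate the outliers of weighted matrices of proportional dimensions and optimize the weights for known parameters.

2. *One smooth curve.* For $N=1$ the question is whether the curve vanishes. Ermakov (1990) found the optimal weights over Sobolev ellipsoids. Spokoiny (1996) showed that unknown smoothness costs a power of $\log\log n$, and the sharp adaptive constant is in Ingster and Suslina (2003), Chapter 7.

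For random curves, Chakraborty and Panaretos (2022) and Zhang, Sang and Qin (2025) give procedures for determining the rank. Bourarach, Picard, Rivoirard and Roche (2026) and Yan and Yao (2026) give minimax rates for eigenfunctions. We know of no earlier exact boundary for the number of smooth components of several curves.

Our boundary is smaller than $(nN)^{-1/2}$ by a power of $n$, and for $N=1$ it reduces to that of Ingster and Suslina. In between, the price of adaptation is governed by the large deviations of the top eigenvalue of a Gaussian symmetric matrix. As $N\to\infty$, this price disappears if and only if $N/\log\log n\to\infty$.

Section 2 states the assumptions and Section 3 defines the estimator. In Section 4.1 we give the eigenvalue theorem that takes the place of Kneip's Theorem 3. Section 4.2 contains the main results, Theorems 3 and 4. All proofs are in the Appendix.

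## 2. Basic settings.

Write (1.1) as $Y=F+Z$, with the $n\times N$ matrices $F=(m_j(X_i))$ and $Z=(\epsilon_{ij})$. The matrix $F$ is deterministic and $L_0=\operatorname{rank}F$. Eigenvalues $\lambda_r(\cdot)$ are in decreasing order. We use $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### 2.1. *The error term.*

We keep the condition of Kneip (1994). The errors need not be identically distributed.

ASSUMPTION 1. The $\epsilon_{ij}$ are independent, with $E\epsilon_{ij}=0$, $E\epsilon_{ij}^2=1$ and $E\epsilon_{ij}^8\le D_0$.

### 2.2. *Normalization and smoothness.*

Take the $g_r$ orthonormal for the empirical measure of the design, with orthogonal parameter vectors ordered by size. The strength of component $r$ is then

$$\rho_r(F):=\frac1N\sum_{j=1}^N\theta_{jr}^2=\frac{\lambda_r(FF')}{nN}.$$

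Fix an orthonormal basis $\phi_1,\dots,\phi_n$ of $\mathbb R^n$, and put $W_h=\sum_{k\le h}\phi_k\phi_k'$. The next condition is Kneip's Assumption 2 for these projections. It holds with $D_1=2$ for the discrete cosine basis.

ASSUMPTION 2. $(W_h)_{ii}\le D_1h/n$ for all $i$ and $1\le h\le n$.

Smoothness of the curves is expressed by the classes

$$\mathcal F(\alpha,Q)=\Big\{F:\ \frac1{nN}\sum_{k=1}^nk^{2\alpha}|F'\phi_k|^2\le Q\Big\},$$

$$\mathcal F_L(\alpha,Q,\rho)=\{F\in\mathcal F(\alpha,Q):\ L_0=L,\ \rho_L(F)\ge\rho\}.$$

The strengths of the $L$ components may coincide or be of different orders.

ASSUMPTION 3. The numbers $1/4<\alpha_1<\alpha_2$, $0<Q_1\le Q_2$, $0<\nu<4\alpha_1-1$ and $L\ge1$ are fixed. We have $\alpha\in[\alpha_1,\alpha_2]$, $Q\in[Q_1,Q_2]$, $n\to\infty$ and $L\le N\le n^\nu$.

Assumptions 2 and 3 are needed only for the results of Section 4.2.

## 3. The estimation procedure.

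### 3.1. *Weighted eigenvalues.*

For a positive semidefinite $n\times n$ matrix $V$, put

$$A_V=V(I+V)^{-1},\qquad \widehat M_V=\frac1N A_V^{1/2}YY'A_V^{1/2},$$

$$\widehat L(V)=\#\Big\{r:\ \lambda_r(\widehat M_V)>1+\frac{\operatorname{tr}V}{N}\Big\},\qquad \mu_r(V)=\frac{\lambda_r(F'VF)}N.$$

If $V$ is a multiple of $W_h$, then $\widehat M_V$ is a multiple of Kneip's matrix $\widehat M_h=N^{-1}W_hYY'W_h$.

Theorem 1 will show that, when $\operatorname{tr}V^2$ stays below $N$, the statistic $\widehat L(V)$ approximately counts the $\mu_r(V)$ that exceed one. Since $F'VF$ is linear in $V$, choosing $V$ leads to the extremal problem solved by Ermakov (1990). We therefore use his weights for $V$.

### 3.2. *Dimensionality.*

The function

$$J(\vartheta)=\frac{\vartheta^2-\vartheta^{-2}}4-\log\vartheta$$

increases from $0$ to $\infty$ on $[1,\infty)$. Define $\vartheta_n\ge1$ by

$$NJ(\vartheta_n)=\log\log n.\tag{3.1}$$

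Fix a tolerance $\delta\in(0,1)$ and let

$$V(a,h,\vartheta)=c_V\sum_{k\le h}\big(1-(k/h)^{2a}\big)\phi_k\phi_k',$$

where $c_V>0$ is determined by $\operatorname{tr}V^2=N/\{(1+\delta)\vartheta\}^2$. With $h_0=\exp\{(\log n)^{1/2}\}$, the procedure is as follows.

1. Let $\mathcal V$ consist of the matrices $V(a,h,\vartheta_n)$ for which $a\in[1/4,\log\log n]$ and $h\in[h_0,n/h_0]$ are integer powers of $1+\delta$.
2. Set $\widehat L_0=\max_{V\in\mathcal V}\widehat L(V)$.

This requires at most $(\log n)^{1+o(1)}$ eigenvalue decompositions. It uses none of the constants in Assumption 3.

## 4. Theoretical results.

### 4.1. *Analysis of $\widehat M_V$.*

**THEOREM 1.** *Let Assumption 1 hold, and let $V\ne0$ be deterministic and positive semidefinite, with $\operatorname{tr}V^2\le\kappa N$ for some $\kappa<1$. Put*

$$\gamma=\frac{\|V\|}N+\frac{\operatorname{tr}V^2}{N^2},\qquad \eta^2=\gamma+N\gamma^2.$$

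*There is a constant $C=C(\kappa,D_0)$ such that the following hold for all $n$, $N$ and $F$.*

(i) $P(\widehat L(V)>L_0)\le CN\gamma^2$.

(ii) *If $L_0\ge1$ and $0<\varepsilon<1$, then with probability at least $1-CL_0^2\eta^2/\varepsilon^2$,*

$$\#\{r:\mu_r(V)>1+\varepsilon\}\le\widehat L(V)\le\#\{r:\mu_r(V)>1-\varepsilon\}.$$

For a direct comparison with Kneip (1994) we specialize to projections. Let $\widehat\lambda_r=\lambda_r(\widehat M_h)$, with unit eigenvector $\widehat e_r$. Let $\widetilde\lambda_r=\lambda_r(N^{-1}W_hFF'W_h)$ and

$$\psi(\ell)=(1+\ell)\Big(1+\frac h{N\ell}\Big).$$

In the next theorem $n,N,h,L_0,r$ and $F$ may all vary along a sequence.

**THEOREM 2.** *Let Assumption 1 hold. Suppose that $\widetilde\lambda_r\ge(1+\varepsilon)(h/N)^{1/2}$ for a fixed $\varepsilon>0$, and that $L_0^2\psi(\widetilde\lambda_r)/(N\widetilde\lambda_r^2)\to0$. Then:*

(i) $\widehat\lambda_r=\psi(\widetilde\lambda_r)+O_P\big(L_0\{\psi(\widetilde\lambda_r)/N\}^{1/2}\big)$.

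(ii) *The distance from $\widehat e_r$ to the column space of $W_hF$ is $O_P\big(\{L_0h\psi(\widetilde\lambda_r)/N\}^{1/2}/\widetilde\lambda_r\big)$.*

If $L_0$ is bounded and $\min(h,N)\to\infty$, the second hypothesis follows from the first. If $L_0$ is bounded, $h^2/N\to0$ and $\widetilde\lambda_r$ is bounded away from zero, we recover the rates in assertions (i) and (ii) of Kneip's Theorem 3. Without gaps individual eigenvectors need not be identified, so (ii) refers to the span. For growing $L_0$ our bounds carry powers of $L_0$, which Kneip's gap condition avoids.

The location $\psi$ is known from Benaych-Georges and Nadakuditi (2012) and Feldman (2023), and rates as in (ii) from Cai and Zhang (2018). What the main results require is the uniformity of Theorem 1 over weights, deterministic signals and all ratios $h/N$.

### 4.2. *Dimensionality.*

For $\vartheta\ge1$ define

$$h^*(\alpha,Q,\vartheta)=\Big(\frac{2(2\alpha+1)(4\alpha+1)Q^2n^2N}{\vartheta^2}\Big)^{1/(4\alpha+1)},\qquad \rho^*(\alpha,Q,\vartheta)=\frac{(4\alpha+1)Q}{h^*(\alpha,Q,\vartheta)^{2\alpha}}.\tag{4.1}$$

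**THEOREM 3.** *Let Assumptions 1–3 hold and fix $\delta\in(0,1)$.*

(i) $P(\widehat L_0>L_0)\to0$, *uniformly over all matrices $F$.*

(ii) $P(\widehat L_0=L)\to1$, *uniformly over $\alpha$, $Q$ and*

$$F\in\mathcal F_L\big(\alpha,Q,(1+\delta)^3\rho^*(\alpha,Q,\vartheta_n)\big).$$

(iii) *Suppose that $N\to\infty$ and that $\alpha,Q$ are known. Then $\widehat L(V)$ with $V=V(\alpha,h^*(\alpha,Q,1),1)$ satisfies* (i)*. For these $\alpha,Q$ it also satisfies* (ii) *with $1$ in place of $\vartheta_n$.*

The constants cannot be improved.

**THEOREM 4.** *Let Assumptions 2 and 3 hold, and let the errors be independent $N(0,1)$. Fix $Q$ and $\varepsilon\in(0,1)$. Let $\widetilde L$ be any estimator with $P(\widetilde L>L_0)\to0$ uniformly over $\mathcal F(\alpha_2,Q)$.*

(i) *We have*

$$\inf_{\alpha\in[\alpha_1,\alpha_2]}\ \inf_{F\in\mathcal F_L(\alpha,Q,(1-\varepsilon)\rho^*(\alpha,Q,\vartheta_n))}P(\widetilde L=L)\to0.$$

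(ii) *If $N\to\infty$, then for each fixed $\alpha\in[\alpha_1,\alpha_2]$,*

$$\inf_{F\in\mathcal F_L(\alpha,Q,(1-\varepsilon)\rho^*(\alpha,Q,1))}P(\widetilde L=L)\to0.$$

For $N\to\infty$, unknown smoothness therefore raises the boundary by exactly the factor $\vartheta_n^{4\alpha/(4\alpha+1)}$. Equation (3.1) has three regimes.

1. If $N/\log\log n\to\infty$, then $\vartheta_n\to1$, and adaptation costs nothing even in the constant.
2. If $N/\log\log n\to c\in(0,\infty)$, then $\vartheta_n\to J^{-1}(1/c)>1$. The rate is unchanged but the constant increases.
3. If $N/\log\log n\to0$, then $N\vartheta_n^2\sim4\log\log n$. For $N=1$ this gives the constant of Ingster and Suslina (2003).

REMARK 1. We have $n\rho^*\asymp\vartheta(h^*/N)^{1/2}$. Hence components much weaker than the order $1/n$ in Kneip's theorem are counted when $h^*=o(N)$. Repeating the proof of Theorem 3(iii) with projections in place of Ermakov's weights gives a sufficient strength larger by the factor $\{(2\alpha+1)(4\alpha+1)/(8\alpha^2)\}^{2\alpha/(4\alpha+1)}$. This is about $1.29$ for $\alpha=1$.

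REMARK 2. The boundary is minimax over the error laws of Assumption 1, provided $D_0$ admits the normal law. We do not claim optimality for a particular known nonnormal law. Estimated variances are not treated here.

## APPENDIX

Constants $c,C>0$ may change from line to line. In Lemma 1 and the proof of Theorem 1 they depend only on $\kappa$ and $D_0$.

For Theorems 1 and 2 we use coordinates in an orthonormal basis of the range of $V$. Then $V$ is positive definite and $Y=F+X$ with $\operatorname{rank}F\le L_0$. The columns $x_1,\dots,x_N$ of $X$ are independent and centered, with identity covariance. By the inequalities of Whittle (1960), for deterministic $B$ and $p$,

$$\|x_j'Bx_j-\operatorname{tr}B\|_4\le C|B|,\qquad \|p'x_j\|_8\le C|p|.\tag{A.1}$$

Put $z=N+\operatorname{tr}V$ and

$$H=\begin{pmatrix}z(I+V^{-1})&-X\\-X'&I\end{pmatrix},\qquad H_0=\begin{pmatrix}zV^{-1}&0\\0&(N/z)I\end{pmatrix}.$$

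**LEMMA 1.** *Under the conditions of Theorem 1 there is an event $\Omega$, with $P(\Omega^c)\le CN\gamma^2$, on which $H$ is positive definite. For every deterministic vector $w$,*

$$\big\|(w'H^{-1}w-w'H_0^{-1}w)1_\Omega\big\|_2\le C\eta\,w'H_0^{-1}w.$$

This is an anisotropic law outside the spectrum. Compare Knowles and Yin (2017), Fan, Ma, Paquette and Wang (2026) and Ma and Misiakiewicz (2026). We need a version valid for all dimensions, including bounded $N$, and prove it directly.

The proof uses the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013), together with the regularity shifts of Chafaï and Tikhomirov (2018). We add a convex potential that these shifts can only decrease, and a comparison between two barriers.

PROOF. We may assume that $N\gamma^2$, and hence $\gamma$ and $\eta$, are below a small constant. Otherwise take $\Omega=\emptyset$. Put $\beta=\operatorname{tr}V^2/N^2$, so that $\beta\le\gamma$ and $N\beta\le\kappa$. For $0\le j\le N$ let

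$$B_j=-zV^{-1}+\sum_{i\le j}x_ix_i',\qquad G_j(u)=(uI-B_j)^{-1},\qquad k_j=\frac{\sqrt\kappa}\beta-j.$$

Then $(\sqrt\kappa-\kappa)/\beta\le k_j\le1/\beta$. Call $u$ *admissible* at stage $j$ if $u>\lambda_1(B_j)$ and $\operatorname{tr}G_j(u)<1$. On this half-line define

$$\tau_j(u)=\frac1{1-\operatorname{tr}G_j(u)},\qquad \Gamma_j(u)=\tau_j(u)G_j(u),\qquad f_j(u)=u+k_j\tau_j(u).$$

The function $\tau_j$ decreases. The derivative $f_j'=1-k_j|\Gamma_j|^2$ increases from $-\infty$ to $1$. Call an admissible $u$ *regular* if $f_j'(u)\ge0$. At a regular point $|\Gamma_j(u)|^2\le C\beta$.

*Step 1: adding one curve.* Condition on $x_1,\dots,x_j$ and let $u$ be regular. Write $x=x_{j+1}$, $t=\tau_j(u)$, $\Gamma=\Gamma_j(u)$ and $\widetilde\Gamma=tG_j(u+t)=\Gamma(I+\Gamma)^{-1}$. Set

$$a=\operatorname{tr}\Gamma\widetilde\Gamma,\qquad b=x'\widetilde\Gamma^2x,\qquad \zeta=x'\widetilde\Gamma x-\operatorname{tr}\widetilde\Gamma,\qquad \pi=t-x'\widetilde\Gamma x.$$

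Since $t-\operatorname{tr}\Gamma=1$ and $\Gamma-\widetilde\Gamma=\Gamma\widetilde\Gamma$, we have $\pi=1+a-\zeta$. By (A.1),

$$a+\|b\|_4\le C\beta,\qquad\|\zeta\|_4\le C\beta^{1/2},\qquad0\le a-Eb=\operatorname{tr}\Gamma\widetilde\Gamma^2\le C\beta^{3/2}.$$

Call the step *successful* if $|\zeta|\le1/2$ and $b\le1/4$. It fails with probability at most $C\beta^2$. After a successful step $\pi\ge1/2$, so $u+t>\lambda_1(B_{j+1})$. The Sherman–Morrison formula gives

$$tG_{j+1}(u+t)=\widetilde\Gamma+\frac{\widetilde\Gamma xx'\widetilde\Gamma}\pi,\qquad t\{1-\operatorname{tr}G_{j+1}(u+t)\}=1+a-\frac b\pi\ge\frac12.\tag{A.2}$$

Thus $u+t$ is admissible at stage $j+1$. With $\Delta=\tau_{j+1}(u+t)/t-1$ we have

$$f_{j+1}(u+t)-f_j(u)=k_{j+1}t\Delta.\tag{A.3}$$

By (A.2), $|\Delta-(b-a)|\le C(b|\zeta|+a^2+b^2)$. If the step fails, define $\Delta=b-Eb$. Hölder's inequality then yields

$$\|\Delta-(b-Eb)\|_2\le C\beta^{3/2}.\tag{A.4}$$

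*Step 2: two starting points.* At $u_0=0$ we have $t_0:=\tau_0(0)=z/N$ and $\Gamma:=\Gamma_0(0)=V/N$. Let $c_1\le1/3$ and $0\le y\le c_1/\gamma$. Then $y\|\Gamma\|\le c_1$ and $y\operatorname{tr}\Gamma^2\le c_1$. Therefore $t_0G_0(-yt_0)=\Gamma(I-y\Gamma)^{-1}$ is positive definite, and

$$t_0\{1-\operatorname{tr}G_0(-yt_0)\}=1-y\operatorname{tr}\Gamma^2(I-y\Gamma)^{-1}\ge\frac{1-2c_1}{1-c_1}.$$

So $-yt_0$ is admissible, $\tau_0(-yt_0)\le2t_0$, and $k_0|\Gamma_0(-yt_0)|^2\le\sqrt\kappa/(1-2c_1)^2$. Choose $c_1>0$ so that the last bound is at most $\kappa^{1/4}$. Then $u_0$ and $s_0=-c_1t_0/\gamma$ are regular, and

$$f_0(u_0)-f_0(s_0)\ge3d,\qquad d:=\frac{c_2t_0}\gamma,\qquad c_2:=\frac{c_1(1-\kappa^{1/4})}3.\tag{A.5}$$

*Step 3: two barriers.* We construct sequences $u_j$ and $s_j$, and write $t_j=\tau_j(u_j)$ and $\underline t_j=\tau_j(s_j)$. Call stage $j$ *good* if:

- all earlier stages were good and all earlier steps were successful;
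- $u_j$ and $s_j$ are regular, $u_j-s_j\ge d$, and $t_j,\underline t_j\le3t_0$.

Let $1_j$ be the indicator of this event, which depends only on $x_1,\dots,x_j$. Stage $0$ is good.

From a good stage $j<N$, perform Step 1 at $u_j$ and at $s_j$, obtaining $\Delta_j$ and $\underline\Delta_j$. If both steps succeed, put $u_{j+1}=u_j+t_j$, and let $s_{j+1}$ be the smallest regular point not below $s_j+\underline t_j$. This last shift passes only through points where $f_{j+1}'\le0$. Hence it increases neither $f_{j+1}$ nor $\tau_{j+1}$.

Let $S$ be the largest absolute value, over $j\le N$, of the sums

$$\sum_{i<j}1_i\frac{t_i}{t_0}\Delta_i,\qquad\sum_{i<j}1_i\beta k_{i+1}\frac{t_i}{t_0}\Delta_i$$

and of their two analogues with $\underline t_i,\underline\Delta_i$. The coefficients are predictable and bounded by $3$. By (A.4) and Doob's inequality,

$$\|S\|_2\le C(N^{1/2}\beta+N\beta^{3/2})\le CN^{1/2}\beta.$$

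Put $\omega=t_0S/(\beta d)=\gamma S/(c_2\beta)$. Then $S\le\omega$ and $\|\omega\|_2\le CN^{1/2}\gamma$. Let $\Omega$ be the event that $\omega\le1/2$ and that all steps taken from good stages succeed. Then $P(\Omega^c)\le CN\gamma^2$.

We claim that on $\Omega$ all stages are good. Let stage $j<N$ be good. Summing increments gives $|t_{j+1}-t_0|\le t_0S$ and $\underline t_{j+1}\le2t_0+t_0S$, so both $t_{j+1}$ and $\underline t_{j+1}$ are at most $3t_0$. By (A.3) and (A.5),

$$f_{j+1}(u_{j+1})\ge f_0(u_0)-\frac d2\ge f_0(s_0)+\frac{5d}2\ge f_{j+1}(s_j+\underline t_j)+2d.$$

Also $u_{j+1}-(s_j+\underline t_j)\ge d-3t_0>0$, because $\gamma$ is small. Convexity now shows that $u_{j+1}$ is regular, and hence $s_{j+1}\le u_{j+1}$. Since $f_{j+1}'\le1$,

$$u_{j+1}-s_{j+1}\ge f_{j+1}(u_{j+1})-f_{j+1}(s_{j+1})\ge2d.$$

This proves the claim.

At a good stage $u_j-\lambda_1(B_j)\ge d$, and therefore

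$$\|\Gamma_j(u_j)\|\le3t_0/d\le C\gamma.\tag{A.6}$$

On $\Omega$ we also have

$$|u_N-z|=\Big|\sum_{j<N}(t_j-t_0)\Big|\le Nt_0S\le\omega d\le d/2.\tag{A.7}$$

Thus $zI-B_N$ is positive definite. It is the Schur complement of the block $I$ in $H$, so $H$ is positive definite.

*Step 4: quadratic forms.* Write $w=(p_0',y')'$ with $y\in\mathbb R^N$, and put

$$p_j=p_0+\sum_{i\le j}y_ix_i,\qquad q_j=p_j'G_j(u_j)p_j+\sum_{i\le j}y_i^2,\qquad\bar q=w'H_0^{-1}w=q_0+t_0|y|^2.$$

Consider the step at $u_j$ from a good stage, with the notation and conditioning of Step 1. Let $\xi=t^{-1/2}p_j'\widetilde\Gamma x+t^{1/2}y_{j+1}$. Then $E\xi^2=\sigma^2+ty_{j+1}^2$, where $\sigma^2=p_j'\widetilde\Gamma^2p_j/t\le C\gamma q_j$ by (A.6). If the step succeeds, (A.2) gives

$$q_{j+1}-q_j=\frac{\xi^2}\pi-\frac{p_j'\Gamma\widetilde\Gamma p_j}t=ty_{j+1}^2+(\xi^2-E\xi^2)+r,$$

where $r=\xi^2(\pi^{-1}-1)-p_j'\Gamma\widetilde\Gamma^2p_j/t$. Put $r=0$ if the step fails. By (A.1), Hölder's inequality and $\|\Gamma\|\le C\beta^{1/2}$,

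$$\operatorname{var}(\xi^2)\le C(\gamma^2q_j^2+\gamma q_jt_0y_{j+1}^2),\qquad\|r\|_2\le C\beta^{1/2}(\gamma q_j+t_0y_{j+1}^2).$$

Now remove the conditioning. Let $R_j$ be the sum of the terms $(\xi^2-E\xi^2)+r$ over the good stages before $j$. Let $q^*=\max_j\|1_jq_j\|_2$, which is finite because $1_jq_j\le|p_j|^2/d+|y|^2$. Orthogonality of martingale differences and the triangle inequality give

$$\|R_j\|_2\le C\{N^{1/2}\gamma q^*+(\gamma q^*\bar q)^{1/2}+N\beta^{1/2}\gamma q^*+\beta^{1/2}\bar q\}\le C\eta(q^*+\bar q).$$

Since $1_jq_j\le3\bar q+|R_j|$ and $\eta$ is small, it follows that $q^*\le C\bar q$ and $\|R_N\|_2\le C\eta\bar q$.

On $\Omega$ we have $|q_N-\bar q|\le|R_N|+\omega\bar q$. Block inversion gives $w'H^{-1}w=p_N'G_N(z)p_N+|y|^2$. By (A.7) and $u_N-\lambda_1(B_N)\ge d$,

$$|w'H^{-1}w-q_N|\le2\omega q_N\le2\omega\bar q+|q_N-\bar q|.$$

As $\|\omega\|_2\le C\eta$, the lemma follows. □

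**PROOF OF THEOREM 1.** Let

$$K=\begin{pmatrix}0&F\\F'&0\end{pmatrix}.$$

The Schur complement of $I$ in $H-K$ is $zA_V^{-1}-YY'$. Hence $H-K$ has exactly $\widehat L(V)$ negative eigenvalues. On $\Omega$ this is the number of eigenvalues of $H^{-1/2}KH^{-1/2}$ above one. Since $K$ has at most $L_0$ positive eigenvalues, (i) follows.

The nonzero eigenvalues of $H_0^{-1/2}KH_0^{-1/2}$ are the nonzero numbers $\pm\mu_r(V)^{1/2}$. Collect them in a diagonal matrix $D$. Then $K=UDU'$, where $U$ is deterministic, has at most $2L_0$ columns and satisfies $U'H_0^{-1}U=I$. Put $\Xi=U'H^{-1}U$. Lemma 1 and polarization give

$$E\big(|\Xi-I|^21_\Omega\big)\le CL_0^2\eta^2.$$

Thus $\Omega$ occurs and $\|\Xi-I\|\le\varepsilon/4$ with the probability stated in (ii).

The nonzero eigenvalues of $H^{-1/2}KH^{-1/2}$ are those of $\Xi^{1/2}D\Xi^{1/2}$. By the Courant–Fischer formula, they are the ordered eigenvalues of $D$ multiplied by factors in $[1-\varepsilon/4,1+\varepsilon/4]$. Assertion (ii) follows from

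$$(1-\varepsilon)^{1/2}(1+\varepsilon/4)\le1\le(1+\varepsilon)^{1/2}(1-\varepsilon/4).\qquad\square$$

**PROOF OF THEOREM 2.** Take $V=W_h/\ell$ with $\ell\ge\ell_0:=\widetilde\lambda_r/(1+\varepsilon)^{1/2}$. Then

$$\operatorname{tr}V^2\le\frac N{1+\varepsilon},\qquad\mu_r(V)=\frac{\widetilde\lambda_r}\ell,\qquad\eta^2\le\frac{C\psi(\ell)}{N\ell^2},\qquad\frac\varepsilon{1+\varepsilon}\le\psi'(\ell)\le1,$$

and $\widehat L(V)$ is the number of eigenvalues of $\widehat M_h$ above $\psi(\ell)$.

Fix $K>0$ and put $\varepsilon_1=KL_0\{\psi(\widetilde\lambda_r)/N\}^{1/2}/\widetilde\lambda_r$, which tends to zero. Apply Theorem 1(ii) with tolerance $\varepsilon_1$ at $\ell_\pm=(1\pm2\varepsilon_1)\widetilde\lambda_r$. Eventually $\psi(\ell_-)<\widehat\lambda_r\le\psi(\ell_+)$ with probability at least $1-C/K^2$. This proves (i).

Theorem 1(i) with $F=0$ shows that $\|XX'\|\le N\psi(\ell_0)$ with probability tending to one. Together with (i), this gives $N\widehat\lambda_r-\|XX'\|\ge cN\widetilde\lambda_r$ with probability tending to one. Let $\Pi_1$ and $\Pi_2$ project onto the column space and row space of the reduced matrix $F$, and put $\Pi=I-\Pi_1$. The eigenvector equation implies

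$$(N\widehat\lambda_rI-\Pi XX'\Pi)\Pi\widehat e_r=\Pi X\Pi_2F'\widehat e_r+\Pi XX'\Pi_1\widehat e_r.$$

On the preceding event, $|F'\widehat e_r|\le|Y'\widehat e_r|+|X'\widehat e_r|\le2(N\widehat\lambda_r)^{1/2}$. Moreover $E|X\Pi_2|^2\le hL_0$. The matrices $\Pi x_jx_j'\Pi_1$ are independent and centered, so (A.1) gives $E|\Pi XX'\Pi_1|^2\le CNhL_0$. Since $\widehat\lambda_r=O_P(\psi(\widetilde\lambda_r))$ and $\psi\ge1$, assertion (ii) follows. □

We now return to the original coordinates. Let $\mathcal G_N$ be a symmetric $N\times N$ matrix with independent centered normal entries on and above the diagonal, of variance $2/N$ on the diagonal and $1/N$ elsewhere. We use three known facts.

**(G1)** For fixed $\theta>1$, $N^{-1}\log P(\lambda_1(\mathcal G_N)\ge\theta+1/\theta)\to-J(\theta)$ as $N\to\infty$ [Ben Arous, Dembo and Guionnet (2001)]. The rate is usually written as $\frac12\int_2^{\theta+1/\theta}(x^2-4)^{1/2}dx$, which equals $J(\theta)$.

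**(G2)** For all $N$ and $x>0$, $P(\lambda_1(\mathcal G_N)\ge2+x)\le\exp(-Nx^2/4)$ [Davidson and Szarek (2001)].

**(G3)** For fixed $\theta>1$ and unit vectors $u$, the largest and smallest eigenvalues of $\mathcal G_N+\theta uu'$ tend in probability to $\theta+1/\theta$ and $-2$ [Capitaine, Donati-Martin and Féral (2009)]. The spectral distribution tends to the semicircle law $\sigma$ on $[-2,2]$.

**LEMMA 2.** *Let Assumptions 1 and 2 hold, $N\le(\log n)^2$ and $h_0\le h\le n/h_0$. Let $A=\sum_{k\le h}a_k\phi_k\phi_k'\ne0$, with $a_k\ge0$ and $\|A\|^2\le K|A|^2/h$. For $n\ge n_0(K,D_0,D_1)$, the matrix*

$$T=\frac{Z'AZ-(\operatorname{tr}A)I}{N^{1/2}|A|}$$

*can be coupled with $\mathcal G_N$ so that $P(\|T-\mathcal G_N\|>\pi_n)\le\pi_n$, where $\pi_n=3h_0^{-1/10}$.*

PROOF. Scale $A$ so that $|A|=1$. Assumption 2 gives

$$\sum_iA_{ii}^2\le Ch/n,\qquad(A^2)_{ii}\le C/n.$$

Let $\varphi$ be a function on symmetric matrices whose derivatives of orders one to three, in directions of unit Frobenius norm, are bounded by $K_\varphi$. Denote the rows of $Z$ by $z_i'$. Then

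$$N^{1/2}T=\sum_iA_{ii}(z_iz_i'-I)+\sum_{i\ne l}A_{il}z_iz_l'.$$

The first sum has mean squared norm at most $CN^2h/n$. Removing it changes $E\varphi(T)$ by at most $CK_\varphi N(h/n)^{1/2}$.

The second sum depends on $z_i$ only through $z_ic_i'+c_iz_i'$, where $c_i=\sum_{l\ne i}A_{il}z_l$ is independent of $z_i$. By (A.1), $E|z_ic_i'|^3\le CN^3n^{-3/2}$. Following Lindeberg, replace the rows one at a time by standard normal vectors. The first two moments agree, so Taylor's formula bounds the total change by $CK_\varphi N^3n^{-1/2}$. Then restore the first sum, now with normal rows.

For normal errors, $N^{1/2}T$ has the law of $\sum_ka_k(\xi_k\xi_k'-I)$ with independent standard normal vectors $\xi_k$. The matrix $\xi_k\xi_k'-I$ has the same mean and covariance as $N^{1/2}\mathcal G_N$. A second replacement costs at most $CK_\varphi N^3\sum_ka_k^3\le CK_\varphi N^3h^{-1/2}$. Altogether,

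$$|E\varphi(T)-E\varphi(\mathcal G_N)|\le CK_\varphi N^3h_0^{-1/2}.$$

Let $\varepsilon=h_0^{-1/10}$. Given a closed set, convolve the indicator of its $\varepsilon$-neighborhood with a smooth product kernel supported in the $\varepsilon$-ball. The resulting $\varphi$ equals one on the set, vanishes outside its $2\varepsilon$-neighborhood, and has $K_\varphi\le C(N^2/\varepsilon)^3$. For large $n$ we have $CN^9h_0^{-1/5}\le\varepsilon$. The Prokhorov distance between the two laws is therefore at most $2\varepsilon$, and Strassen's theorem provides the coupling. □

**PROOF OF THEOREM 3.** By (3.1), $N\vartheta_n^2\ge4\log\log n$ and $\vartheta_n^2=O(\log\log n)$. Assumption 3 therefore gives a $c>0$ such that, for large $n$ and $\vartheta\in\{1,\vartheta_n\}$,

$$n^c\le h^*(\alpha,Q,\vartheta)\le n^{1-c}\quad\text{for all }\alpha,Q.\tag{A.8}$$

Put

$$\chi(a)=\int_0^1(1-x^{2a})^2dx=\frac{8a^2}{(2a+1)(4a+1)}.$$

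The sum $\sum_{k\le h}(1-(k/h)^{2a})^2$ lies between $h\chi(a)-1$ and $h\chi(a)$, and $\chi(a)\ge1/6$ for $a\ge1/4$. For the matrices $V=V(a,h,\vartheta)$ in question, Theorem 1 thus applies with $\kappa=(1+\delta)^{-2}$, and

$$\|V\|^2\le\frac{C|V|^2}h,\qquad N\gamma^2\le\frac Ch+\frac C{N\vartheta^2},\qquad\eta^2\le\frac C{h^{1/2}}+\frac C{N\vartheta^2}.\tag{A.9}$$

(i) We argue along subsequences. If $N\ge(\log n)^2$, then Theorem 1(i) and (A.9) bound the probability by $(\log n)^{1+o(1)}(h_0^{-1}+N^{-1})\to0$.

Let $N<(\log n)^2$, so that $\max_{V\in\mathcal V}\|V\|\to0$. The quadratic forms $Y'A_VY$ and $Z'A_VZ$ agree on the kernel of $F$, which has codimension $L_0$. Hence $\widehat L(V)>L_0$ implies $\lambda_1(Z'A_VZ)>N+\operatorname{tr}V$. Put $\theta_n=(1+\delta)\vartheta_n$. For the matrix $T$ of Lemma 2 with $A=A_V$, this implies

$$\lambda_1(T)>\frac{N+\operatorname{tr}V^2(I+V)^{-1}}{N^{1/2}|A_V|}\ge\frac{\theta_n+1/\theta_n}{1+\|V\|}.$$

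By Lemma 2, uniformly in $V$ and $F$,

$$P(\widehat L(V)>L_0)\le\pi_n+P\big(\lambda_1(\mathcal G_N)>(1-o(1))(\theta_n+1/\theta_n)\big).$$

We may assume that $\vartheta_n\to\vartheta_\infty\in[1,\infty]$.

If $\vartheta_\infty<\infty$, then $N\to\infty$. By (G1) the last probability is at most $\exp[-N\{J((1+\delta/2)\vartheta_\infty)-o(1)\}]$. Since $J$ is strictly increasing, (3.1) shows that this is at most $(\log n)^{-1-c}$ for some $c>0$.

If $\vartheta_\infty=\infty$, then $N\vartheta_n^2\sim4\log\log n$, and (G2) gives the bound $(\log n)^{-(1+\delta)^2+o(1)}$.

In both cases the sum over $\mathcal V$ tends to zero.

(ii) Write $h^*=h^*(\alpha,Q,\vartheta_n)$. By (A.8), for large $n$ the family $\mathcal V$ contains a $V$ with $\alpha\le a\le(1+\delta)\alpha$ and $h^*\le h\le(1+\delta)h^*$. Since $\chi(a)\le(1+\delta)^2\chi(\alpha)$,

$$c_V\ge\frac{N^{1/2}}{(1+\delta)^{5/2}\vartheta_n\{h^*\chi(\alpha)\}^{1/2}}.$$

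For every $k\le n$ we have $(1-(k/h)^{2a})_+\ge1-(k/h^*)^{2\alpha}$. For a unit vector $u$ in the row space of $F$, it follows that

$$\frac{u'F'VFu}N\ge\frac{c_V}N\sum_{k=1}^n\big(1-(k/h^*)^{2\alpha}\big)(\phi_k'Fu)^2\ge c_Vn\big\{\rho_L(F)-Q(h^*)^{-2\alpha}\big\}.$$

By (4.1), the term in braces is at least

$$(1+\delta)^3\,4\alpha Q(h^*)^{-2\alpha}=(1+\delta)^3\frac{\vartheta_n\{h^*\chi(\alpha)\}^{1/2}}{nN^{1/2}}.$$

Hence $\mu_L(V)\ge(1+\delta)^{1/2}>1+\delta/3$. By (A.9), $\eta\to0$ uniformly, even if $N$ is bounded. Theorem 1(ii) gives $P(\widehat L_0\ge L)\to1$, and (i) completes the proof.

(iii) For the single matrix $V$, (A.9) and $N\to\infty$ give $\eta\to0$. Apply Theorem 1(i), and repeat the calculation in (ii) with $\vartheta=1$. □

**PROOF OF THEOREM 4.** Part (ii) uses the second moment method, as in Perry, Wein, Bandeira and Moitra (2018). Part (i) mixes over disjoint frequency bands, as in Spokoiny (1996) and Ingster and Suslina (2003).

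*The hypotheses.* Let $F^0$ have columns $(nN/\log n)^{1/2}\phi_j$ for $j<L$, and zero columns otherwise. It has rank $L-1$, and the normalized sum defining $\mathcal F(\alpha_2,Q)$ is $O(1/\log n)$. Its law $P_0$ therefore satisfies $P_0(\widetilde L=L)\to0$.

Given $\alpha$ and $\vartheta\in\{1,\vartheta_n\}$, write $h=h^*(\alpha,Q,\vartheta)$ and $\rho^*=\rho^*(\alpha,Q,\vartheta)$. Put

$$\bar v_k=\frac{(2\alpha+1)nN\rho^*}{2\alpha h}\big(1-(k/h)^{2\alpha}\big),\qquad k\le h.$$

Riemann sums and (4.1) give, uniformly in $\alpha$,

$$\sum_k\bar v_k\sim nN\rho^*,\qquad\sum_kk^{2\alpha}\bar v_k\sim nNQ,\qquad\sum_k\bar v_k^2\sim N\vartheta^2.$$

Set $v_k=(1-\varepsilon/2)\bar v_k$ on the band $\varepsilon h/12<k\le h$, and $v_k=0$ elsewhere. The omitted indices carry at most fractions $\varepsilon/4+o(1)$ and $\varepsilon/2+o(1)$ of the first and third sums. Thus, for large $n$,

$$\sum_kv_k\ge\Big(1-\frac{3\varepsilon}4\Big)nN\rho^*,\qquad\sum_kk^{2\alpha}v_k\le\Big(1-\frac\varepsilon3\Big)nNQ,\tag{A.10}$$

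$$(1-\varepsilon)^2N\vartheta^2\le\sum_kv_k^2\le\Big(1-\frac\varepsilon3\Big)^2N\vartheta^2,\qquad\max_kv_k\le C\vartheta(N/h)^{1/2}.\tag{A.11}$$

Let $N_1=N-L+1$. The alternatives are

$$F=F^0+\Big(\sum_ks_k\phi_k\Big)u',$$

where $s$ is supported on the band and $u$ is a unit vector supported on the last $N_1$ coordinates. The two summands have orthogonal row spaces and orthogonal column spaces. The new component has strength $|s|^2/(nN)$, and the others have strength $1/\log n>\rho^*$.

If $s_k^2=v_k$, then (A.10) shows that $F\in\mathcal F_L(\alpha,Q,(1-\varepsilon)\rho^*)$. If the $s_k$ are independent $N(0,v_k)$, the same holds with probability $1-O(1/h)$, by Chebyshev's inequality.

*Proof of* (ii). Take $\vartheta=1$. Let $s_k=\pm v_k^{1/2}$ and let the nonzero entries of $u$ be $\pm N_1^{-1/2}$, with independent fair signs. Let $\Lambda$ be the likelihood ratio of this mixture with respect to $P_0$. With an independent copy $(\widetilde s,\widetilde u)$ and an independent standard normal $\xi$, two applications of $\cosh x\le\exp(x^2/2)$ give

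$$E_0\Lambda^2=E\exp\{(s'\widetilde s)(u'\widetilde u)\}\le E\exp\{|v|^2(u'\widetilde u)^2/2\}=E\exp(\xi|v|u'\widetilde u)\le\Big(1-\frac{|v|^2}{N_1}\Big)^{-1/2}.$$

This is bounded, by (A.11) and $N_1/N\to1$. By the Cauchy–Schwarz inequality, the mixture probability of $\{\widetilde L=L\}$ tends to zero.

*Proof of* (i). Take $\vartheta=\vartheta_n$, and pass to a subsequence with $\vartheta_n\to\vartheta_\infty\in[1,\infty]$. If $\vartheta_\infty=1$, then $N\to\infty$, and (ii) with $\varepsilon/2$ gives the assertion. So let $\vartheta_\infty>1$. Then $N=O(\log\log n)$ and $\max_kv_k\to0$. Decreasing $\varepsilon$ only strengthens the assertion, so we may assume $(1-\varepsilon)\vartheta_\infty>1$.

The function $h^*$ is continuous in $\alpha$, and its logarithm varies by at least $c\log n$ over $[\alpha_1,\alpha_2]$. We can therefore choose $K\ge c'\log n$ values of $\alpha$ with disjoint bands. For the $i$th value, let $P_i$ be the mixture with independent $s_k\sim N(0,v_k)$ and with $u$ independent and uniform on the unit sphere of $\mathbb R^{N_1}$. The ratios $\Lambda_i=dP_i/dP_0$ depend on disjoint bands, so they are independent under $P_0$. We claim that, for some $c_3>0$,

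$$\max_{i\le K}P_i\big(\Lambda_i>(\log n)^{1-c_3}\big)\to0.\tag{A.12}$$

Suppose that (A.12) holds, and put $\bar\Lambda=K^{-1}\sum_i\Lambda_i1\{\Lambda_i\le(\log n)^{1-c_3}\}$. Then $E_0\bar\Lambda\le1$ and $\operatorname{var}_0\bar\Lambda\le(\log n)^{1-c_3}/K\to0$. Hence

$$\frac1K\sum_iP_i(\widetilde L=L)\le o(1)+P_0(\widetilde L=L)+(\operatorname{var}_0\bar\Lambda)^{1/2}\to0.$$

Each prior gives mass $1-o(1)$ to its class, uniformly in $i$, so (i) follows.

It remains to prove (A.12). Consider any sequence of indices $i$. Let $Y_1$ and $Z_1$ consist of the last $N_1$ columns of $Y$ and $Z$, and put

$$a_k=\frac{v_k}{1+v_k},\qquad A=\sum_ka_k\phi_k\phi_k',\qquad\theta=\frac{|A|}{N_1^{1/2}},\qquad T=\frac{Y_1'AY_1-(\operatorname{tr}A)I}{N_1\theta}.$$

Then $N_1\theta^2\sim|v|^2$. Given $u$, the vectors $Y_1'\phi_k$ are independent $N(0,I+v_kuu')$. Since $a_k-\log(1+v_k)=-(1+o(1))a_k^2/2$,

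$$\log\Lambda_i=\log\int\exp\Big(\frac{N_1\theta}2w'Tw\Big)dw-(1+o(1))\frac{N_1\theta^2}4,\tag{A.13}$$

where $dw$ is the uniform probability measure on the unit sphere.

By rotation invariance we may fix $u$ when studying $\Lambda_i$ under $P_i$. The signal part of $Y_1'AY_1$ is

$$\Big(\sum_ka_ks_k^2\Big)uu'=(1+o_P(1))N_1\theta^2uu'.$$

For the cross terms,

$$E\Big|Z_1'\sum_ka_ks_k\phi_k\Big|^2=N_1\sum_ka_k^2v_k=o(N_1^2\theta^2).$$

Lemma 2 applies to the noise part, by (A.8) and (A.11). Thus, in operator norm,

$$T=\mathcal G_{N_1}+(1+o_P(1))\theta uu'+o_P(1).\tag{A.14}$$

Suppose first that $\vartheta_\infty=\infty$. Then $\theta\to\infty$, and (G2) gives $\lambda_1(T)\le(1+o_P(1))\theta$. By (A.13) and (A.11),

$$\log\Lambda_i\le(1+o_P(1))\frac{N_1\theta^2}4\le\big\{(1-\varepsilon/3)^2+o_P(1)\big\}\log\log n,$$

which proves (A.12) in this case.

Suppose now that $\vartheta_\infty<\infty$, so that $N\to\infty$. By (A.11), along a further subsequence $\theta\to\theta_\infty\in(1,(1-\varepsilon/3)\vartheta_\infty]$. The limit of the integral in (A.13) is known from Guionnet and Maïda (2005). We need only an upper bound, which has a short proof.

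For positive definite $B$, polar coordinates give $\int(w'Bw)^{-N_1/2}dw=(\det B)^{-1/2}$. Combine this with the inequality $x\ge1+\log x$, applied to $x=\theta w'(\lambda I-T)w$. For $\lambda>\lambda_1(T)$ we obtain

$$\frac2{N_1}\log\int\exp\Big(\frac{N_1\theta}2w'Tw\Big)dw\le\theta\lambda-1-\log\theta-\frac1{N_1}\log\det(\lambda I-T).$$

Fix $\lambda>\theta_\infty+1/\theta_\infty$. By (A.14) and (G3), the bound applies with probability tending to one, and the normalized log-determinant tends in probability to $\int\log(\lambda-x)\,d\sigma(x)$.

For $t>1$ the semicircle law satisfies $\int(t+1/t-x)^{-1}d\sigma(x)=1/t$. Integrating this identity gives

$$\int\log(t+1/t-x)\,d\sigma(x)=\log t+\frac1{2t^2}.$$

Letting $\lambda$ decrease to $\theta_\infty+1/\theta_\infty$ and using (A.13), we find

$$\frac{\log\Lambda_i}{N_1}\le\frac12\Big(\theta_\infty^2-2\log\theta_\infty-\frac1{2\theta_\infty^2}\Big)-\frac{\theta_\infty^2}4+o_P(1)=J(\theta_\infty)+o_P(1).$$

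By (3.1), therefore,

$$\frac{\log\Lambda_i}{\log\log n}\le\frac{J((1-\varepsilon/3)\vartheta_\infty)}{J(\vartheta_\infty)}+o_P(1).$$

The ratio on the right is below one and does not depend on the sequence of indices. This proves (A.12) and the theorem. □
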